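# Hiding Batched Tasks with Coordinated Delays: Optimal Mechanisms and the Limits of Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who completes several tasks at once under different pseudonyms can be linked through their timestamps. Goldberg, Fanti and Shah proposed random delays as a defense, under a one-sided form of differential privacy. Their main theorem states that zero-inflated uniform delay is Pareto optimal among mechanisms with independent noise, and they asked whether coordination can reduce the delay. We prove lower bounds on worst-case expected delay for *all* mechanisms, including correlated and adaptive ones. For $\varepsilon\le2\ln(3/2)\approx0.81$, independent uniform noise is exactly optimal. For every $\varepsilon$, we find the least possible delay for unbatched events and give a mechanism within a factor $13/12$ of the optimum for any given weighting of batched and unbatched delay. We also show that the earlier theorem fails when $\varepsilon>2\ln2$, and we derive the correct frontier for independent noise. Finally, we show that coordination strictly helps at $\varepsilon=2\ln2$.

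## 1 Introduction

Consider a reviewer who comments on two papers in one sitting. The comments carry different pseudonyms, but their timestamps suggest a common author. Goldberg, Fanti and Shah [1] documented this risk of *batching* in peer review, Wikipedia and Bitcoin. Fake events are impractical in these settings, so they protect users by postponing real ones.

Their mechanism draws each delay independently, from one distribution for batched comments and another for unbatched ones. A platform has more options. It can release comments together, hold one until another arrives, or react to the whole history. Whether this reduces delay was left open in [1, Section 4.3].

**Our contributions.** Let $g$ be the largest time gap to be hidden. Every batched comment must wait at least $g$, and we call the rest of its expected delay the *excess*.

- We prove that for $\varepsilon\le2\ln(3/2)$, uniform noise minimizes batched and unbatched delay simultaneously among all mechanisms. For unbatched delay, we find the exact minimum at every $\varepsilon$ (Theorem 4.2).
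- We introduce the Two-Step Mechanism. For every $\varepsilon$ and every weighting of the two delays, it comes within a factor $13/12$ of every mechanism (Corollary 4.3).
- We determine the Pareto frontier of independent noise, correcting [1]. For $\varepsilon>2\ln2$ the least excess is $2ge^{-\varepsilon}$, whereas the mechanism of [1] has excess at least $g/(2(e^{\varepsilon/2}-1))$ (Theorem 4.4).
- We give a coordinated mechanism with smaller batched delay than any independent noise at $\varepsilon=2\ln2$ (Theorem 4.5). Exact optimality of independent noise therefore cannot hold for all $\varepsilon$.

## 2 Related Work

The closest work is [1]. The model, the privacy definition and the zero-inflated uniform mechanism come from that paper, which builds on one-sided differential privacy [2]. We know of no later work on its question about coordination.

Geng and Viswanath [3] showed that staircase noise is optimal for two-sided privacy, and [1] adapts their method of rearranging a noise density. A general mechanism has no such density, so we need a different argument. Correlation cannot simply be dismissed: Pathegama et al. [4] show that for private summation it closes the gap between local and central noise.

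We use two ideas from elsewhere. The first is de Finetti's principle that exchangeable variables are nearly independent given their empirical distribution [5]. We prove the version we need. The second is to split a privacy budget unevenly between two changed coordinates, as in the optimized unary encoding of Wang et al. [6].

## 3 Problem Formulation

We follow [1] and choose the unit of time so that $g=1$.

**Comments and batching.** An input is a finite set of distinguishable comments, each with a reviewer, a paper and an arrival time. Simultaneous comments by one reviewer are on different papers and are called *batched*. All other comments are *unbatched*.

**Mechanisms.** A mechanism is a measurable randomized map that gives each comment a finite posting time, no earlier than its arrival. Our lower bounds even allow it to see future arrivals. An *independent-noise* mechanism draws all delays independently, from a fixed law $B$ for batched comments and a fixed law $U$ for unbatched ones.

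**Privacy.** An input $A'$ *neighbors* $A$ if it is obtained by moving an unbatched comment $c'$ from time $t+s$, with $0<s\le1$, into a batch with a comment $c$ of the same reviewer at time $t$. As in the privacy proof of [1], $c$ may already be batched but $c'$ is not.

**Definition 3.1 (One-sided differential privacy [1]).** A mechanism $\mathcal M$ is *$\varepsilon$-OSDP* if, whenever $A'$ neighbors $A$,
$$\Pr[\mathcal M(A')\in S]\le e^\varepsilon\Pr[\mathcal M(A)\in S]$$
for every event $S$ determined by the output up to a finite time.

**Utility.** Let $D_B$ be the supremum of the expected delay of a batched comment, over all inputs and all batched comments in them. Define $D_U$ likewise for unbatched comments. For independent noise these are the two means studied in [1]. The goal is to minimize $wD_B+(1-w)D_U$ for a given $w\in[0,1]$.

Throughout, $\varepsilon>0$ and
$$\gamma=e^{-\varepsilon/2},\qquad L_0=\frac{\gamma}{1-\gamma}.$$

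## 4 Theoretical Results

Section 4.1 presents our mechanism, and Section 4.2 compares it with all mechanisms. Section 4.3 gives the frontier of independent noise. Section 4.4 shows that coordination can improve on that frontier.

### 4.1 Algorithmic Framework

Neighboring inputs differ in two comments, but only one of them moves. The two need not receive equal shares of the privacy budget.

**Theorem 4.1 (Privacy with an uneven split).** *Suppose posting times are independent, with law $B_t$ for a batched comment arriving at $t$ and $U_t$ for an unbatched one. Suppose that for each $t$ there are $\alpha_t,\beta_t>0$ with $\alpha_t\beta_t\ge\gamma^2$ such that, as measures,*
$$U_t\ge\alpha_tB_t,\qquad U_{t+s}\ge\beta_tB_t\quad(0<s\le1).$$
*Then the mechanism is $\varepsilon$-OSDP.*

The proof is in Appendix A.1.

> **Algorithm 1: Two-Step Mechanism**
>
> **Input:** $L>0$ and $\alpha\ge\gamma$ with $\alpha+\gamma^2/(\alpha L)\le1$.
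>
> Delay each batched comment by an independent draw from $\mathrm{Unif}[1,1+L]$.
>
> Delay each unbatched comment independently by $\mathrm{Unif}[1,1+L]$ with probability $\alpha$, by $\mathrm{Unif}[0,1]$ with probability $\gamma^2/(\alpha L)$, and by $0$ otherwise.

The unbatched delay has density at least $\gamma^2/(\alpha L)$ on $[0,1+L]$. Theorem 4.1 therefore applies with $\beta_t=\gamma^2/\alpha$. The delays are
$$D_B=1+\frac L2,\qquad D_U=\alpha\Big(1+\frac L2\Big)+\frac{\gamma^2}{2\alpha L}.\tag{1}$$
The input constraint forces $L\ge4\gamma^2$. The case $\alpha=\gamma$ is the zero-inflated uniform mechanism of [1], and $(L,\alpha)=(L_0,\gamma)$ is its *uniform mechanism*.

### 4.2 Optimality Among All Mechanisms

**Theorem 4.2 (Main theorem).** *Every $\varepsilon$-OSDP mechanism satisfies the following.*

1. *If $\varepsilon\le2\ln2$, then $D_U\ge(1+L_0)/2$. If $\varepsilon\ge2\ln2$, then $D_U\ge2\gamma$.*
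2. *If $\varepsilon\le2\ln(3/2)$, then $D_B\ge1+L_0/2$.*
3. *For every $\varepsilon$, some Two-Step Mechanism has delays $D_B',D_U'$ with*
$$D_B'-1\le\tfrac98(D_B-1),\qquad D_B'\le\tfrac{18}{17}D_B,\qquad D_U'\le\tfrac{13}{12}D_U.$$

By (1), the bounds in parts 1 and 2 are attained, with parameters $(L_0,\gamma)$ for $\varepsilon\le2\ln2$ and $(1,\gamma)$ for $\varepsilon\ge2\ln2$.

**Corollary 4.3.** *For $\varepsilon\le2\ln(3/2)$, the Pareto frontier of all mechanisms is one point, attained by the uniform mechanism. For every $\varepsilon$ and $w$, the best Two-Step Mechanism costs at most $13/12$ times the infimum over all mechanisms.*

The full proof of Theorem 4.2 is in Appendix A.2.

*Proof sketch.*

- We run the mechanism on a large random input and condition on the empirical distribution of arrival and posting times. In the limit, unbatched comments become independent and the privacy inequality survives. The resulting laws may still depend on the clock, and a batched pair may still be correlated.
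- A posting time used by a batch must remain available to unbatched comments for a full unit of arrival time. On average, this forces a certain amount of probability to be discarded as the clock advances.
- Privacy limits how much can be discarded at any one time. An induction on the integer part of the delay makes this limit sharp when $L_0\ge2$.

### 4.3 Pareto Frontier of Independent Noise

**Theorem 4.4 (Independent noise).** *Among $\varepsilon$-OSDP independent-noise mechanisms, the uniform mechanism minimizes both delays if $\varepsilon\le2\ln2$. If $\varepsilon>2\ln2$, the Pareto frontier consists of the points (1) with $4\gamma^2\le L\le1$ and*
$$\alpha=\max\left\{\gamma,\ \frac{\gamma}{\sqrt{L(L+2)}},\ \frac{1-\sqrt{1-4\gamma^2/L}}2\right\}.$$

The proof is in Appendix A.3.

For $\varepsilon>2\ln2$, this contradicts the optimality theorem of [1]. At $w=1$ that theorem selects $L=L_0$, but the smaller value $L=4\gamma^2$ is feasible with $\alpha=1/2$. For example, at $e^\varepsilon=16$ the batched delay falls from $7/6$ to $9/8$. Moreover, every zero-inflated uniform mechanism with $L<\sqrt2-1$ is Pareto dominated.

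The discrepancy arises in [1, Appendix A.4.1]. The reduction there to an even split of the budget requires $U$ to have a non-increasing density, a property argued only for optimizers under a different constraint. When $\alpha>\gamma$, our density steps *up* at delay $1$.

### 4.4 Coordination Can Help

**Theorem 4.5 (Separation).** *At $\varepsilon=2\ln2$, every $\varepsilon$-OSDP independent-noise mechanism has $D_B\ge3/2$, but some online $\varepsilon$-OSDP mechanism has $D_B<3/2-1/1920$.*

The mechanism posts comments in clusters of time slots with a shared random offset. It is given in Appendix A.4.

## 5 Practical Considerations

The table evaluates the excess $D_B-1$, in units of $g$, when only batched delay matters.

| $\varepsilon$ | Mechanism of [1] | Two-Step | Lower bound for all mechanisms |
|---|---|---|---|
| 0.5 | 1.760 | 1.760 | 1.760 |
| 0.8 | 1.017 | 1.017 | 1.017 |
| 1 | 0.771 | 0.771 | 0.685 |
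| 2 | 0.291 | 0.271 | 0.240 |
| 4 | 0.0783 | 0.0366 | 0.0325 |

Users can run Algorithm 1 on their own. Our bounds show that a coordinator would gain little in the worst case.

## 6 Discussion

**The remaining gap.** For $\varepsilon>2\ln(3/2)$, we determine the least $D_U$ exactly, but the rest of the unrestricted frontier only up to the factors in Theorem 4.2. The infimum of the values of $\varepsilon$ at which coordination helps lies in $[2\ln(3/2),2\ln2]$. We do not know its value.

**Sparse inputs.** Our hard inputs contain many comments by one reviewer. If the number of comments per reviewer is bounded in advance, our lower bounds need not apply.

# Appendices

## A Proofs

### A.1 Proof of Theorem 4.1 (Privacy)

The output laws on $A'$ and $A$ are products that differ only in the factors of $c$ and $c'$. If $c$ is unbatched in $A$, then $B_t\otimes B_t\le(\alpha_t\beta_t)^{-1}U_t\otimes U_{t+s}$. Otherwise only the factor of $c'$ changes, and the likelihood ratio is at most $1/\beta_t\le e^\varepsilon$ because $\alpha_t\le1$. ∎

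### A.2 Proof of Theorem 4.2 (All Mechanisms)

#### A.2.1 Removing dependence between arrivals

Fix an $\varepsilon$-OSDP mechanism and an integer $T\ge2$. Round posting times up to multiples of $1/T$ and cap them at $2T$. The results lie in a finite set $\mathcal Y$ and are determined by the output up to time $2T$.

**Lemma A.1.** *There are random measurable families, indexed by $t\in[0,T]$, of laws $U_t$ on $\mathcal Y$ and symmetric laws $B_t$ on $\mathcal Y^2$, supported on times at least $t$, such that almost surely*
$$\gamma^2B_t(y,y')\le U_t(y)U_{t'}(y')\quad\text{for all }y,y'\text{ and a.e. }(t,t')\text{ with }0<t'-t<1.$$
*For uniform $t$, the expected delay $y-t$ is at most $D_U+1/T$ under $U_t$ and at most $D_B+1/T$ under $B_t$.*

*Proof.* Take $5n$ comments by one reviewer on distinct papers. For $n\le k\le2n$, define experiment $k$ as follows. Order the comments uniformly at random, and group the first $2k$ into consecutive pairs. Give each pair and each remaining single an independent uniform arrival time in $[0,T]$. Then run the mechanism.

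Let $\nu_1$ be the empirical law of (arrival time, rounded posting time) over the singles. Let $\nu_2$ be the analogous law on $[0,T]\times\mathcal Y^2$ over the pairs, taken in both orders. Under weak convergence, $\nu=(\nu_1,\nu_2)$ lies in a compact metric space.

Fix $y,y'$, a continuous $\varphi\ge0$ on that space, and a continuous $\chi(t,t')\ge0$ that vanishes unless $0<t'-t<1$. Define the continuous functionals
$$P(\nu)=\iint\chi(t,t')\,\nu_2(dt,y,y')\frac{dt'}T,\qquad Q(\nu)=\iint\chi(t,t')\,\nu_1(dt,y)\,\nu_1(dt',y').$$

In experiment $k<2n$, let $c,c'$ be the comments in positions $2k+1,2k+2$, with arrival times $t,t'$. Moving $c'$ to time $t$ produces experiment $k+1$. When $\chi(t,t')>0$, the new input neighbors the old one.

Let $\nu^\circ$ be computed like $\nu$, but omitting $c$ and $c'$. Given the ordering and the times, it is the same function of the output in both experiments. Privacy therefore shows that the expectation of
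$$\varphi(\nu^\circ)\,\chi(t,t')\,\mathbf 1\{c,c'\text{ have rounded posting times }y,y'\}$$
in experiment $k+1$ is at most $e^\varepsilon$ times its expectation in experiment $k$.

The total variation distance between $\nu^\circ$ and $\nu$ is $O(1/n)$. Replacing one by the other thus costs $o(1)$, uniformly in $k$. Now condition on the input and output, noting that the mechanism does not see the ordering. In experiment $k+1$, $(c,c')$ is a uniform ordered batched pair and $t'$ is independent and uniform. In experiment $k$, $(c,c')$ is a uniform ordered pair of distinct singles. Hence
$$\mathbb E_{k+1}[\varphi P]\le e^\varepsilon\,\mathbb E_k[\varphi Q]+o(1).$$

Average over $n\le k<2n$. The shift of index costs $O(1/n)$. Let $\Pi$ be a weak limit point, as $n\to\infty$, of the law of $\nu$ with $k$ uniform. Then $\int\varphi\,(e^\varepsilon Q-P)\,d\Pi\ge0$ for all continuous $\varphi\ge0$. So $P\le e^\varepsilon Q$ holds $\Pi$-almost surely, simultaneously for all $y,y'$ and a countable dense set of $\chi$.

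By the law of large numbers, both time marginals of $\nu$ are $\Pi$-almost surely uniform. Let $U_t,B_t$ be the conditional laws given $t$. They satisfy the stated inequality. Symmetry and the support condition are closed conditions on $\nu$, and mean delay is continuous in $\nu$, so these also pass to the limit. ∎

For $t\le T-1$, define
$$V_t(y)=\operatorname*{ess\,inf}_{t<t'<t+1}U_{t'}(y),\qquad \ell_t=U_t-V_t.$$
Lebesgue differentiation and Lemma A.1 give, for almost every $t$,
$$V_t\le U_t,\qquad V_t\le U_{t+1},\qquad\gamma^2B_t(y,y')\le\min\{U_t(y)V_t(y'),\,V_t(y)U_t(y')\}.\tag{2}$$

**Notation.** We ignore null sets and usually omit $t$. Write $d=y-t$, $z=d-1$ and $J=\lfloor z\rfloor$. By (2), $V$ and $B$ are supported on $z\ge0$. Write $V[f;S]=\sum_{y\in S}f(y)V(y)$ and $V[f]=V[f;\mathcal Y]$, and similarly for $U$, $\ell$ and the marginal of $B$.

For a bounded quantity $F$, let $\langle F\rangle$ be the limit of $\frac1T\mathbb E\int_0^{T-1}F_t\,dt$ as $T\to\infty$ along a fixed free ultrafilter. This average is positive and linear, and $\langle1\rangle=1$. Times within a bounded distance of $0$ or $T$ do not affect it. With $Z=D_B-1$, Lemma A.1 gives $Z\ge0$ and, for every $\Lambda>0$,
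$$\langle B[(1-z/\Lambda)_+]\rangle\ge1-Z/\Lambda,\qquad\langle U[(\Lambda-d)_+]\rangle\ge\Lambda-D_U.\tag{3}$$

#### A.2.2 The cost of keeping a posting time available

Let $\theta,\omega\ge0$ be bounded functions on $[0,\infty)$ with bounded support, with $\theta$ non-increasing. Put $\Theta(a)=\int_a^\infty\theta$. We say that $\omega$ *covers* $\theta$ if $\int_a^{a+1}\omega\ge\Theta(a)$ for all $a\ge0$. Convexity of $\Theta$ gives two criteria.

- **(C1)** If $\omega(d)\ge\Theta(\lfloor d\rfloor)$ for all $d$, then $\omega$ covers $\theta$.
- **(C2)** If $\theta$ vanishes on $[1,\infty)$, then both $\Theta(0)\mathbf 1_{d<1}$ and $2d\,\Theta(0)\mathbf 1_{d<1}$ cover $\theta$.

**Lemma A.2.** *Let $u\ge0$ be integrable and zero on $(-\infty,0)$, and let $v(d)=\operatorname{ess\,inf}_{(d-1,d)}u$. If $\omega$ covers $\theta$, then*
$$\int_1^\infty\theta(d-1)v(d)\,\mathrm dd\le\int\omega\,(u-v).$$
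*If also $\omega\ge\theta$, then $\int\theta u\le\int\omega\,(u-v)$.*

*Proof.* For $h>0$, let $E=\{u>h\}$ and $F=\{v>h\}\subseteq[1,\infty)$. Then $F\subseteq E$ up to a null set. It suffices to prove the claims with $\mathbf 1_E,\mathbf 1_F$ in place of $u,v$, and then integrate over $h$.

Both claims are immediate if $F$ is empty. Otherwise let $a+1=\inf F$. Up to a null set, $(a,a+1)\subseteq E\setminus F$. Thus
$$\int_{E\setminus F}\omega\ge\int_{E\cap[0,a)}\omega+\Theta(a).$$
The right side is at least $\int_F\theta(d-1)\,\mathrm dd$. If $\omega\ge\theta$, it is also at least $\int_E\theta$. ∎

Apply the lemma to $u(d)=U_{y-d}(y)$, extended by zero, and sum over $y$. Since $\theta$ and $\omega$ have bounded support, boundary effects involve only times within a bounded distance of $0$ or $T$. So whenever $\omega$ covers $\theta$,
$$\langle V[\theta(z)]\rangle\le\langle\ell[\omega(d)]\rangle,\qquad\text{and}\qquad\langle U[\theta(d)]\rangle\le\langle\ell[\omega(d)]\rangle\ \text{ if }\omega\ge\theta.\tag{4}$$

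#### A.2.3 Parts 1 and 2 for $\gamma\ge2/3$

Put $L=L_0\ge2$ and $M=L+1$. **In this subsection only, multiply $U$, $V$ and $\ell$ by $M$.** The inequalities (4) are unchanged. Since $M\gamma=L$, (2) becomes
$$L^2B(y,y')\le W(y,y'):=V(y)V(y')+\min\{\ell(y)V(y'),\,V(y)\ell(y')\}.$$

Let $\beta$ be the mass of $V$, let $\rho^2$ be the mass of $W$, and put $\sigma=\rho+\beta$. Then $\rho\ge\max(L,\beta)$. Also $L^2\le\rho^2\le M\beta$, so $\beta\ge L-1$. For $S\subseteq\operatorname{supp}V$, write
$$p=V(S),\qquad q(S)=p\,(1-p/\sigma).$$
We will use
$$\sigma\ge\max\{2L-1,\ 2p,\ L+p\}.\tag{5}$$

**Lemma A.3 (Privacy at one time).** *Let $x,\omega:\mathcal Y\to[0,1]$. Suppose that every $S\subseteq\operatorname{supp}V$ satisfies*
$$V[\omega;S]\le q(S)\big(1-2V[x;S]/L^2\big).\tag{6}$$
*Then $L\,B[x]+\frac L2\ell[\omega]\le V[x]+\frac L2$. In particular, if $V[\omega;S]\le q(S)$ for all $S$, then $\ell[\omega]\le1$.*

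*Proof.* Put $c=L/2\ge1$, $X=B[x]$ and $N=V[x]$. For $h>0$, let
$$S_h=\{y:V(y)>0,\ \ell(y)>hV(y)\},\qquad p_h=V(S_h),\qquad x_h=V[x;S_h].$$
The minimum in $W$ equals $V(y)V(y')\int_0^\infty\mathbf 1\{y,y'\in S_h\}\,dh$. Hence
$$\rho-\beta=\int\frac{p_h^2}{\sigma}\,dh,\qquad L^2X\le H:=N\beta+\int x_hp_h\,dh.$$
Since $\rho\ge L$ and $X\le1\le c$,
$$H/\rho+c\rho-L(X+c)\ge(\rho-L)(c-LX/\rho)\ge0.$$
Using this, then $N\ge x_h$ and $\rho\ge L$, and then (6), we get
$$\begin{aligned}L(X+c)-N-c\beta&\le\int\Big[\frac{x_hp_h}\rho+\Big(c-\frac N\rho\Big)\frac{p_h^2}\sigma\Big]dh\\&\le\int\Big[\frac{x_h}L\,q(S_h)+\frac{cp_h^2}\sigma\Big]dh\\&\le c\int V[1-\omega;S_h]\,dh\ \le\ c\,\ell[1-\omega].\end{aligned}$$
Substituting $\ell[1]=L+1-\beta$ proves the first claim. The second is the case $x=0$. ∎

To verify (6), we show that $V$ cannot concentrate on early posting times.

**Lemma A.4.** *For almost every $t\le T-L-1$ and every $S\subseteq\operatorname{supp}V$,*
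$$V[(k-J)_+]\le k(k+1)/2\qquad\text{for integers }0\le k\le L,\tag{7}$$
$$V[(a-J)_+;S]\le(a+\tfrac12)\,q(S)\qquad\text{for real }0\le a\le L-1.\tag{8}$$

*Proof.* We first show that, at a given time, (7) for all $k\le\lceil a\rceil$ implies (8). If $a$ is an integer, take $k=\min(a,\lfloor p\rfloor)$. Then
$$V[(a-J)_+;S]\le(a-k)p+\frac{k(k+1)}2=\int_0^p(a-\lfloor r\rfloor)_+\,dr.$$
The two outer expressions are affine in $a$ between consecutive integers, so the inequality between them also holds for real $a$.

Put $A=a+\frac12$. By Jensen's inequality on each $[j,j+1)\cap[0,p]$, the integral is at most $\int_0^p(A-r)_+\,dr$. If $p\le A$, this equals $Ap(1-p/(2A))$. Otherwise it equals $A^2/2\le Ap/2$. By (5), both are at most $A\,q(S)$.

Next we prove, by induction on integers $k\le L$, that
$$U_t[(k-\lfloor d\rfloor)_+]\le k(k+1)/2\qquad\text{for a.e. }t\le T-k.$$
The case $k=0$ is trivial. For $k\ge1$, the induction hypothesis and $V_t\le U_{t+1}$ give (7) up to $k-1$, and hence (8) with $a=k-1$. So $\omega=(1-\lfloor d\rfloor/k)_+$ satisfies $V[\omega;S]\le q(S)$, and Lemma A.3 gives $\ell[\omega]\le1$. Therefore
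$$U[(k-\lfloor d\rfloor)_+]=V[(k-1-J)_+]+k\,\ell[\omega]\le\frac{k(k-1)}2+k.$$
This completes the induction. Now $V_t\le U_{t+1}$ gives (7), and (8) follows because $\lceil L-1\rceil\le\lfloor L\rfloor$. ∎

**Unbatched delay.** Take $\theta(d)=2(M-d)_+/M^2$, so that $\Theta(a)=(1-a/M)_+^2$. Let $\omega=1$ on $[0,1)$ and $\omega(d)=L(M-\lfloor d\rfloor)_+/M^2$ for $d\ge1$. Then $\omega\ge\theta$, and (C1) holds. By (8) and $p\le2q(S)$,
$$V[\omega;S]\le\frac L{M^2}\big(p+V[(L-1-J)_+;S]\big)\le\frac{L(L+3/2)}{M^2}\,q(S)\le q(S).$$
So $\ell[\omega]\le1$. Allowing for the rescaling, (3) and (4) give $2(M-D_U)/M\le1$. Thus $D_U\ge M/2$.

**Batched delay.** Take $\theta(z)=(1-z/L)_+$. Let $x=\theta(z)$ for $z\ge0$ and $x=0$ otherwise, and let $\omega(d)=(1-\lfloor d\rfloor/L)_+^2$. By (C1), $\frac L2\omega$ covers $\theta$.

If (6) holds, then averaging Lemma A.3 and using (4) gives $\langle B[x]\rangle\le1/2$. By (3), this yields $Z\ge L/2$, as required. It remains to verify (6).

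On the support of $V$, we have $\omega\le(L-1)(L-1-J)_+/L^2$. So (8) gives
$$V[\omega;S]\le\frac{(L-1)(L-\frac12)}{L^2}\,q(S).$$
Hence (6) holds whenever $V[x;S]\le(3L-1)/4$, and in particular whenever $p\le1$. For larger $p$ we use the following consequence of (7):
$$L\,V[x;S]\le(L-k)p+k(k+1)/2\qquad\text{for integers }0\le k\le L.\tag{9}$$

*Case $L\ge3$.* Take $k=\lfloor L\rfloor$ and $f=L-k$. Since $p\le L+1$,
$$L\,V[x;S]\le\frac{L(L+1)}2+\frac{f(1+f)}2\le\frac{L(3L-1)}4.$$
The last step uses $L(L-3)\ge(3+f)f\ge2f(1+f)$.

*Case $2\le L<3$ and $1\le p\le L+1$.* On the support of $V$,
$$L^2\omega=\big[(L-1)^2-2(L-2)^2\big](1-J)_++(L-2)^2(2-J)_+.$$
Both coefficients are non-negative, so (7) gives $L^2V[\omega]\le2L^2-6L+5$. By (5), $1/q(S)\le1/p+1/L$. With (9), it therefore suffices to show that
$$G(p):=(2L^2-6L+5)(1+L/p)+2\min\{(L-1)p+1,\ (L-2)p+3\}\le L^3.$$
The function $G$ is convex on $[1,2]$ and on $[2,L+1]$. At the endpoints,
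$$\begin{aligned}L^3-G(1)&=1+(L-2)(3-L)(L+1),\\L^3-G(2)&=(L-2)(L+\tfrac32),\\L^3-G(L+1)&\ge(L-2)(L^2-4L+6),\end{aligned}$$
where the last line uses $1+L/p\le2$. All three are non-negative. This proves part 2.

#### A.2.4 Part 1 for $\gamma<2/3$

We return to the original normalization. Let $\alpha_t=U_t(\{d\ge1\})$, and let $\beta_t\le\alpha_t$ be the mass of $V_t$. Summing (2) gives, for all $f\ge0$,
$$\gamma^2B[f]\le\alpha_tV[f].\tag{10}$$
In particular, $\alpha_t\beta_t\ge\gamma^2$ and $\alpha_t\ge\gamma$.

Put $M=\max(2,1+L_0)\in[2,3]$ and $\theta(d)=2(M-d)_+/M^2$. Let $\omega$ equal $1$ on $[0,1)$, $\frac12$ on $[1,3)$ and $0$ elsewhere. Then $\omega\ge\theta$, (C1) holds, and
$$\ell[\omega]\le1-(\alpha_t+\beta_t)/2\le1-\gamma.$$
By (3) and (4), $D_U\ge M-M^2(1-\gamma)/2$. This equals $(1+L_0)/2$ if $\gamma\ge1/2$, and $2\gamma$ otherwise.

#### A.2.5 Part 3

Parts 1 and 2 settle the case $\gamma\ge2/3$. For $\gamma<2/3$, we find feasible parameters with $L\le\min(2,9Z/4)$ and $D_U'\le\frac{13}{12}D_U$. This suffices, because $(1+L/2)/(1+4L/9)\le18/17$ for $L\le2$.

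For $0\le\lambda\le1/2$ and $s\ge0$, define
$$\psi_\lambda(s)=\min_{r\ge1}\big[(1-\lambda)r+(s+\lambda)/r\big].$$
This function is concave and at least $2\sqrt{(1-\lambda)(s+\lambda)}$. It equals $1+s$ for $s\le1-2\lambda$.

Suppose that $\Theta(0)\le1$, $\Theta(1)\le\lambda$ and $\Theta(2)=0$. By (C1), $\omega=\mathbf 1_{[0,1)}+\lambda\mathbf 1_{[1,2)}$ covers $\theta$. Since $\ell[\omega]\le1-\alpha_t+\lambda(\alpha_t-\beta_t)$, (4) gives
$$\langle(1-\lambda)\alpha_t+V[\theta(z)+\lambda]\rangle\le1.$$
Applying (10) with $r=\alpha_t/\gamma$ yields
$$\langle B[\psi_\lambda(\theta(z))]\rangle\le1/\gamma.\tag{11}$$

**Case 1: $1/2\le\gamma<2/3$.** Let $x=1/L_0\in(\frac12,1]$, $\theta(z)=2x(1-xz)_+$ and $\lambda=(1-x)^2$. Then
$$\psi_\lambda(2x)^2-(1+1.8x)^2\ge-4x^4+8x^3-7.24x^2+4.4x-1>0,$$
because the polynomial is concave and takes the values $0.14$ and $0.16$ at $x=\frac12$ and $x=1$. Concavity of $\psi_\lambda$ now gives $\psi_\lambda(\theta(z))\ge1+1.8x(1-xz)_+$.

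Since $1/\gamma=1+x$, (3) and (11) imply $Z\ge4L_0/9$. By part 1, the uniform mechanism meets our requirements.

**Case 2: $\gamma<1/2$ and $Z>1/3$.** We claim that $Z\ge16\gamma^2/9$. This is immediate if $\gamma\le\sqrt3/4$. Otherwise take
$$s(z)=\tfrac94(1-\tfrac65z)_+,\qquad\theta=s+\tfrac14(s-1)_+^2,\qquad\lambda=0.$$
Then $\Theta(0)=\frac56\big(\frac98+\frac{125}{1728}\big)<1$ and $\psi_0(\theta)\ge1+s$. By (3) and (11), $Z\ge\frac5{54}(13-4/\gamma)$. This concave function of $\gamma$ exceeds the convex function $16\gamma^2/9$ at both $\sqrt3/4$ and $1/2$, which proves the claim.

Hence $L=\min(1,9Z/4)$ and $\alpha=\gamma/\sqrt L$ are feasible. Since $3/4\le L\le1$, part 1 gives
$$D_U'=\frac{\gamma(3+L)}{2\sqrt L}\le\frac{15\gamma}{4\sqrt3}<\frac{13}6\gamma\le\frac{13}{12}D_U.$$

**Case 3: $\gamma<1/2$ and $0<Z\le1/3$.** Put
$$L=9Z/4,\qquad\bar\alpha=\langle\alpha_t\rangle\ge\gamma,\qquad b=\min\{1-\bar\alpha,\ 2\langle U[d;d<1]\rangle\}.$$
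By (C2) and (4), $\langle V[\theta(z)]\rangle\le b\,\Theta(0)$ whenever $\theta$ vanishes on $[1,\infty)$.

First take $\theta(z)=(1-z/(3Z))_+^2$, so that $\Theta(0)=Z$. By (3), (10) and Cauchy–Schwarz,
$$\tfrac23\gamma\le\gamma\langle B[\sqrt\theta]\rangle\le\big\langle\sqrt{\alpha_tV[\theta]}\big\rangle\le\sqrt{\bar\alpha bZ}.$$
Thus $b\ge\gamma^2/(\bar\alpha L)$, and $(L,\bar\alpha)$ is feasible.

Next take $\theta(z)=(L-z)_+$. Since $\langle\beta_t\rangle\ge\gamma^2/\bar\alpha$ by Cauchy–Schwarz,
$$D_U\ge\frac b2+\bar\alpha+\langle V[\min(z,L)]\rangle\ge\frac{b(1-L^2)}2+\bar\alpha+\frac{L\gamma^2}{\bar\alpha}\ge F(\bar\alpha),$$
where $F(\alpha)=\alpha+\gamma^2(1+L^2)/(2\alpha L)$.

Let $\alpha=\min(\bar\alpha,\gamma/\sqrt L)$. Then $(L,\alpha)$ is feasible, because $\gamma/\sqrt L$ minimizes $\alpha+\gamma^2/(\alpha L)$. Also $F(\alpha)\le F(\bar\alpha)$, because $F$ increases on $[\gamma/\sqrt L,\infty)$. Finally, $\gamma^2/(\alpha L)\ge\alpha$ gives $F(\alpha)\ge3\alpha/2$ and
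$$D_U'-F(\alpha)\le\frac{\alpha(L-L^2)}2\le\frac\alpha8\le\frac{F(\alpha)}{12}.$$

This argument works with any upper bound on $Z$ in $(0,1/3]$ in place of $Z$. So $Z=0$ is impossible, since it would give a feasible $L<4\gamma^2$. ∎

### A.3 Proof of Theorem 4.4 (Independent Noise)

Let $B,U$ be the delay laws. Privacy on inputs with two comments gives
$$\gamma^2B(S)B(S')\le U(S)\,U(S'-s)\qquad(0<s\le1).$$
Put $\alpha=\inf_{B(S)>0}U(S)/B(S)\ge\gamma^2$ and $\beta=\gamma^2/\alpha$. Then $U\ge\alpha B$ and $U(\cdot-s)\ge\beta B$. Taking $s=1$ shows that $B$ is supported on $[1,\infty)$. Averaging over $s$ shows that $B$ has a density $f$, so $Z=D_B-1>0$.

Let $u$ be the density of the absolutely continuous part of $U$, and define $v$ as in Lemma A.2. Then $u\ge\alpha f$, and Fubini's theorem gives $u\ge v\ge\beta f$ almost everywhere. Hence $\beta\le\alpha$, that is, $\alpha\ge\gamma$.

**Case $\gamma\ge1/2$.** By Theorem 4.2, it remains to prove $Z\ge L_0/2$ when $\gamma<2/3$. Take $x,\theta,\lambda$ from Case 1 of A.2.5, and $\omega=\mathbf 1_{[0,1)}+\lambda\mathbf 1_{[1,2)}$. Lemma A.2 gives
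$$1\ge(1-\lambda)\int_1^\infty u+\int_1^\infty\big(\theta(d-1)+\lambda\big)v(d)\,\mathrm dd\ge(1-\lambda)\alpha+\beta\big(2x(1-xZ)+\lambda\big).$$
If $Z<L_0/2$, the right side exceeds $\gamma\psi_\lambda(x)$. But $x\le1-2\lambda$, so $\gamma\psi_\lambda(x)=\gamma(1+x)=1$. This is a contradiction.

**Case $\gamma<1/2$.** If $Z\ge1/2$, Theorem 4.2 shows that the parameters $(1,\gamma)$ are at least as good in both delays. Otherwise put $L=2Z<1$ and $\theta(z)=(L-z)_+$. Lemma A.2 and (C2) give
$$\frac{\beta L}2\le\int_1^\infty\theta(d-1)v(d)\,\mathrm dd\le\frac{L^2}2\min\Big\{\int_0^1u(r)\,dr,\ \int_0^12r\,u(r)\,dr\Big\}.$$
Together with $U\ge\alpha B$, this shows that $\alpha+\beta/L\le1$ and $D_U\ge\alpha(1+L/2)+\beta/(2L)$. So the Two-Step Mechanism $(L,\alpha)$ is feasible and at least as good in both delays.

For fixed $L\in[4\gamma^2,1]$, the unbatched delay in (1) is convex in $\alpha$, with unconstrained minimizer $\gamma/\sqrt{L(L+2)}<1/2$. Feasibility means that $\alpha\ge\gamma$ and that $\alpha$ lies between $\frac12\big(1\pm\sqrt{1-4\gamma^2/L}\big)$. This gives the stated $\alpha$.

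The resulting $D_U$ strictly decreases with $L$. To see this, increase $L$ while holding $\alpha L$ fixed until $\alpha=\gamma$, and then hold $\alpha$ fixed. Both stages preserve feasibility and strictly decrease $D_U$ in (1) while $L<1$. Hence every listed point is Pareto optimal. ∎

### A.4 Proof of Theorem 4.5 (Separation)

The bound for independent noise is Theorem 4.4 with $\gamma=1/2$.

**Construction.** Let $\eta=1/40$ and $P=1+\eta$. Draw one shared offset $\xi$ uniformly from $[0,P)$. For each integer $n$, form a cluster of three slots at $\xi+nP+\{0,\eta,2\eta\}$. Let $\mu$ give these slots the masses $\frac4{48},\frac5{48},\frac{15}{48}$. Every half-open interval of length $P$ then has mass $\frac12$.

For an arrival at $t$, let $r_t$ be the first slot at or after $t+1$ that ends a cluster. Set
$$\beta_t=\mu[t+1,r_t],\qquad\alpha_t=1-\mu[t,t+1)=\tfrac12+\mu[t+1,t+1+\eta).$$
Given $\xi$, draw posting times independently from
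$$B_t=\mu|_{[t+1,r_t]}/\beta_t,\qquad U_t=\mu|_{[t,t+1)}+\alpha_tB_t.$$
Translate time so that $r_t=2\eta$. There are three cases.

| $t+1$ | $\alpha_t$ | $\beta_t$ | Mean of $B_t$ |
|---|---|---|---|
| $(2\eta-P,0]$ | $\ge24/48$ | $24/48$ | $35\eta/24$ |
| $(0,\eta]$ | $29/48$ | $20/48$ | $42\eta/24$ |
| $(\eta,2\eta]$ | $39/48$ | $15/48$ | $48\eta/24$ |

**Privacy.** In every row, $\alpha_t\beta_t\ge1/4$ and $\alpha_t\ge\beta_t$. The latter gives $U_t\ge\mu|_{[t,r_t]}$. Since $r_t$ is non-decreasing, $U_{t+s}\ge\beta_tB_t$ for $0<s\le1$. Also $U_t\ge\alpha_tB_t$. Theorem 4.1 gives privacy for each $\xi$, and hence for the mixture over $\xi$.

**Delay.** For any fixed arrival, the translated value of $t+1$ is uniform on $(2\eta-P,2\eta]$. Therefore
$$D_B-1=\frac{35\eta}{24}+\frac\eta P\cdot\frac{(7+13)\eta}{24}-\Big(2\eta-\frac P2\Big)=\frac12-\frac\eta{24}+\frac{5\eta^2}{6P}<\frac12-\frac1{1920}.\qquad∎$$
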